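# A Short Proof of the C³ Theorem and a Safeguard for the D² Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the Common Cut Coefficients (C³) Theorem of Sen and Higle for two stage stochastic integer programs with fixed recourse. The theorem starts from an inequality that is valid for a disjunction with nonempty terms at one first stage decision and one scenario. It asserts that a change of right hand side makes the inequality valid at any other decision and scenario. We prove it in full in one paragraph, without duality, multipliers or any structure theorem for polyhedra.

We also examine the companion finite convergence claim for the D² algorithm, which concerns 0-1 mixed-integer recourse and first stage decisions at vertices. A two scenario example shows that the claim fails for the algorithm in the October 2000 manuscript. We add one safeguard and give a short convergence proof, assuming that linear programs return vertex solutions and that cut right hand sides are exact at the current vertex.

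## 1. Introduction

Integer recourse makes a stochastic program difficult because each scenario carries its own integer program, which changes with the first stage decision. The model is

$$\min_{x\in X}\; c^\top x+E[f(x,\tilde\omega)], \tag{1}$$

where $X\subseteq\mathbb R^{n_1}$, the random variable $\tilde\omega$ takes values in a set $\Omega$ of scenarios, and

$$f(x,\omega)=\min\{g^\top y \mid Wy\ge r(\omega)-T(\omega)x,\ \ y=(u,z)\in\mathbb R_+^{n_u}\times\mathbb Z_+^{n_z}\}. \tag{2}$$

The recourse is *fixed*: $W$ depends on neither $x$ nor $\omega$. Romeijnders, Zhang and Sen [2025] survey methods for such problems.

Sen and Higle [2000, 2005] showed that the subproblems (2) can share the coefficients of their disjunctive cuts. This is their main result, the C³ Theorem, and their Disjunctive Decomposition (D²) algorithm is built on it. Their proof rests on the converse of the disjunctive cut principle (Blair and Jeroslow [1978]), which is a form of linear programming duality.

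Our main purpose is to prove the theorem without that foundation or a substitute for it. The proof moves points along a single direction until one more constraint becomes tight. The move is borrowed from the textbook proof that linear programs have optimal vertices (Bertsimas and Tsitsiklis [1997, §2.6]).

Our second purpose is to treat finite convergence of D² for 0-1 mixed-integer recourse, when the first stage iterates are vertices of a polyhedron $X$. Here the original statement needs a correction, because a cut chosen for its average violation may be violated in no scenario. We prove convergence after adding a single scenario step modeled on Balas, Ceria and Cornuéjols [1993], under the conventions on vertex solutions and right hand sides stated in §4.1. All references to the numbering and algorithm of Sen and Higle are to the 2000 manuscript. We make no claim about the algorithm in the journal version.

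In §2 we fix notation and describe the existing routes to the C³ Theorem. The theorem is proved in §3, the algorithm is treated in §4, and §5 concludes.

## 2. Disjunctive Sets

Let $H$ be a finite set, and let a matrix $C_h$ and a vector $d_h$ be given for each $h\in H$. Put

$$S_h(x,\omega)=\{y\ge 0\mid Wy\ge r(\omega)-T(\omega)x,\ C_hy\ge d_h\},\qquad \mathcal S(x,\omega)=\bigcup_{h\in H}S_h(x,\omega). \tag{3}$$

An inequality is *valid* for a set if every point of the set satisfies it. In applications, every feasible point of (2) satisfies one of the systems $C_hy\ge d_h$, so inequalities valid for $\mathcal S(x,\omega)$ are cuts for (2). Sen and Higle include this covering condition among their hypotheses. We shall not need it.

We know of two existing routes to the C³ Theorem.

- Sen and Higle obtain, for each $h$, nonnegative multipliers that certify the given inequality. They then apply the same multipliers to the other right hand sides. The existence of the multipliers is the affine form of Farkas' lemma.
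- A classical alternative is to note that the nonempty sets $S_h(x,\omega)$, for fixed $h$, share a recession cone. By the Minkowski–Weyl decomposition, a linear function that is nonnegative on this cone is bounded below on each of them (see Schrijver [1986, Chapter 8]).

In both arguments the real work lies in the quoted theorem. A complete proof must produce either dual multipliers or a decomposition of a polyhedron. Multipliers can be produced without Farkas' lemma, but this takes a further argument, such as the perturbation used by Forsgren and Wright [2014]. The proof of Theorem 1 below needs neither object.

## 3. Foundations of Cut Sharing

The following is Theorem 3 of Sen and Higle. The sets $X$ and $\Omega$ are arbitrary, and we assume no boundedness, rationality or full dimensionality.

**Theorem 1 (The C³ Theorem).** *Let $(\bar x,\bar\omega)\in X\times\Omega$. Suppose that $S_h(\bar x,\bar\omega)\neq\emptyset$ for every $h\in H$, and that $\pi^\top y\ge\bar\pi_0$ is valid for $\mathcal S(\bar x,\bar\omega)$. Then there is a function $\pi_0:X\times\Omega\to\mathbb R$, with $\pi_0(\bar x,\bar\omega)=\bar\pi_0$, such that $\pi^\top y\ge\pi_0(x,\omega)$ is valid for $\mathcal S(x,\omega)$ for every $(x,\omega)$.*

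**Proof.** Let $\pi_0(x,\omega)$ be the smaller of $\bar\pi_0$ and $\inf\{\pi^\top y\mid y\in\mathcal S(x,\omega)\}$, where $\inf\emptyset=+\infty$. We need only exclude the value $-\infty$. So suppose that $\pi^\top y$ is unbounded below on some $S_h(x,\omega)$. Write this set as $\{y\mid Gy\ge q\}$, where $G$ does not depend on $(x,\omega)$. For a set $I$ of rows, let $F_I$ consist of the points of $S_h(x,\omega)$ at which all rows in $I$ are tight. Choose a maximal $I$ such that $\pi^\top y$ is unbounded below on $F_I$. Subtracting two points of $F_I$ gives a direction $d$ with

$$\pi^\top d<0,\qquad G_id=0\quad(i\in I).$$

Some row has $G_id<0$. Otherwise a ray in direction $d$ from a point of $S_h(\bar x,\bar\omega)$ would stay in that set and eventually violate $\pi^\top y\ge\bar\pi_0$. Now move any point of $F_I$ along $d$, stopping as soon as a row with $G_id<0$ is tight. The move does not increase $\pi^\top y$, and it ends in $F_{I\cup\{i\}}$ for some $i\notin I$. Hence $\pi^\top y$ is unbounded below on one of these finitely many sets, contrary to the maximality of $I$. ∎

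In their Corollary 4, Sen and Higle add that $\pi_0(\cdot,\omega)$ can be taken to be a minimum of affine functions, one for each $h$. This refinement also has a direct proof. It uses Fourier–Motzkin elimination with a symbolic right hand side, a standard device (Williams [1986], Martin [1999]).

**Proposition 2.** *Under the hypotheses of Theorem 1, one may take*

$$\pi_0(x,\omega)=\min_{h\in H}\ \ell_h\big(r(\omega)-T(\omega)x\big),$$

*where each $\ell_h$ is an affine function.*

**Proof.** Fix $h$ and regard

$$Wy\ge q,\qquad C_hy\ge d_h,\qquad y\ge0,\qquad t=\pi^\top y$$

as a system of linear inequalities in $(y,q,t)$. A coordinate of $y$ can be eliminated by keeping the inequalities in which it does not occur, and requiring each of its lower bounds to be at most each of its upper bounds. Eliminating all coordinates leaves a finite system in $(q,t)$ that holds exactly when a suitable $y$ exists.

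At $\bar q=r(\bar\omega)-T(\bar\omega)\bar x$, the solutions $t$ form a nonempty interval contained in $[\bar\pi_0,\infty)$. Its left endpoint is set by an inequality $t\ge\ell_h(q)$ of the system, so $\ell_h(\bar q)\ge\bar\pi_0$. Lower the constant term of $\ell_h$ until $\ell_h(\bar q)=\bar\pi_0$. Every solution of the original system then satisfies $\pi^\top y\ge\ell_h(q)$. Taking the minimum over $h$ finishes the proof. ∎

## 4. Algorithmic Aspects of Cut Sharing

Theorem 8 of Sen and Higle asserts that, in their modified D² algorithm, the linear programming estimates of $f(x^k,\omega)$ are exact after finitely many iterations. Here $x^k\in X$ is the first stage decision in iteration $k$. Throughout this section we assume the following.

- **B1.** $\Omega$ is finite, with probabilities $p_\omega>0$, and (2) is feasible on $X\times\Omega$.
- **B2.** The variables $z$ are binary, and the bounds $-z_j\ge-1$ are among the rows of (2).
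- **B3.** $X$ is a polyhedron, and $x^k$ is a vertex of $X$ for all $k\ge2$.
- **B4.** Each linear program solved by the algorithm returns an optimal vertex.

B1–B3 describe the setting of their Theorem 8. They impose B4 on the cut generation problem in their Lemma 7, and we impose it on the scenario problems as well.

### 4.1 The Cuts of the D² Algorithm

In iteration $k$ the scenario relaxations are

$$P^k(x,\omega)=\{y\ge0\mid W^ky\ge\rho^k(x,\omega)\},\qquad f_c^k(x,\omega)=\min\{g^\top y\mid y\in P^k(x,\omega)\}. \tag{4}$$

Initially $W^1=W$ and $\rho^1(x,\omega)=r(\omega)-T(\omega)x$. Each iteration appends at most one row, so the sets $P^k(x,\omega)$ decrease with $k$. Let $y^k(\omega)$ be the optimal vertex found for (4) at $x^k$.

Let $e_j$ be the unit vector with $e_j^\top y=z_j$. A cut of *index* $j$ built on $W^m$ comes from a solution of

$$\pi\ge (W^m)^\top\lambda_0-\mu_0e_j,\qquad \pi\ge (W^m)^\top\lambda_1+\mu_1e_j,\qquad \lambda_0,\lambda_1,\mu_0,\mu_1\ge0. \tag{5}$$

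Put $\pi_0(x,\omega)=\min\{\lambda_0^\top\rho^m(x,\omega),\ \lambda_1^\top\rho^m(x,\omega)+\mu_1\}$. Multiplying (5) by $y\ge0$ shows that

$$\pi^\top y\ge\pi_0(x,\omega)\quad\text{whenever } y\in P^m(x,\omega)\text{ and } z_j\in\{0,1\}. \tag{6}$$

The row appended in scenario $\omega$ is $\pi^\top y\ge a_\omega(x)$, where $a_\omega$ is affine and

$$a_\omega\le\pi_0(\cdot,\omega)\text{ on }X,\qquad a_\omega(x^k)=\pi_0(x^k,\omega)\text{ if $x^k$ is a vertex}. \tag{7}$$

Sen and Higle compute $a_\omega$ by an auxiliary linear program, and (7) is the property on which their analysis relies. We take (7) as the specification of this step.

**Remark.** At a vertex, (7) can be met by a formula. Use as coordinates the slacks $s$ of $n_1$ linearly independent constraints of $X$ that are tight at $x^k$. Then $s\ge0$ on $X$, and $s=0$ at $x^k$. Write the two pieces of $\pi_0(\cdot,\omega)$ as $\alpha_h+\sum_i\kappa_{hi}s_i$ for $h=0,1$, and take $a_\omega=\min_h\alpha_h+\sum_i(\min_h\kappa_{hi})s_i$.

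Given $\Omega'\subseteq\Omega$ and current solutions $y(\omega)$, the cut is selected by the linear program

$$\begin{aligned}
\max\ \ &\sum_{\omega\in\Omega'}p_\omega\big(\beta_\omega-\pi^\top y(\omega)\big)\\
\text{s.t.}\ \ &(5),\qquad \|\pi\|_\infty\le1,\qquad \|\beta\|_\infty\le1,\\
&\beta_\omega\le\lambda_0^\top\rho^m(x^k,\omega),\qquad \beta_\omega\le\lambda_1^\top\rho^m(x^k,\omega)+\mu_1\qquad(\omega\in\Omega').
\end{aligned} \tag{8}$$

The algorithm takes $m=m^k(j)$, the iteration following the last one before $k$ that appended a cut of index less than $j$. If there is no such iteration, $m^k(j)=1$. In particular,

$$\text{all cuts appended in iterations } m^k(j),\dots,k-1 \text{ have index at least } j. \tag{9}$$

In each iteration the algorithm scans the fractional indices $j$. For each one it solves (8), with $\Omega'$ the set of scenarios in which both $z_j=0$ and $z_j=1$ are feasible. It appends the first cut that a current solution violates. The scan may revise some solutions by fixing variables, but the revised points still lie in $P^k(x^k,\omega)$. We use only the following consequence.

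> **(R)** A cut of index $j$ appended in iteration $k\ge2$ comes from a vertex of (8), with $m=m^k(j)$ and some $\Omega'$. It removes a point of $P^k(x^k,\omega)$ for some $\omega$.

### 4.2 On the Need for a Safeguard

The scan can fail forever. Let $X=\{0\}$, let $\omega$ be $0$ or $3$ with equal probability, and consider

$$\min\{u\mid u\ge|2z-1|-\omega,\quad u\ge|2z-1|-(3-\omega),\quad u\ge0,\quad z\in\{0,1\}\}.$$

Each absolute value inequality stands for two linear rows. In both scenarios the optimal value is $1$, and both values of $z$ are feasible. In both, the relaxation has value $0$, attained only at $\bar y=(u,z)=(0,\tfrac12)$.

Take any optimal solution of (8) with $m=1$ and $\Omega'=\Omega$. The formula for $\pi_0$ makes sense for every real $\omega$, and (6) still holds. The violation

$$v(\omega)=\pi_0(0,\omega)-\pi^\top\bar y$$

is a minimum of two affine functions of $\omega$, so it is concave.

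At $\omega=1$ and $\omega=2$, the points $(0,0)$ and $(0,1)$ are feasible. Their midpoint is $\bar y$, so (6) gives $v(1)\le0$ and $v(2)\le0$. By concavity,

$$2v(0)+v(3)\le0,\qquad v(0)+2v(3)\le0.$$

The zero vector is feasible in (8), so optimality gives $v(0)+v(3)\ge0$. Subtracting, we obtain $v(0)\le0$ and $v(3)\le0$.

Thus no cut is ever appended, and $f_c^k(0,\omega)=0\ne1=f(0,\omega)$ for all $k$. Lemma 7 and Theorem 8 of the 2000 manuscript are therefore false as stated. Restricting the average to the fractional scenarios would not help, since both scenarios are fractional.

### 4.3 On Guaranteeing Exact Second Stage Values

We add one step at the end of the scan.

> **Safeguard.** Suppose that the scan has appended nothing, and that some $y^k(\omega)$, the solution of (4) with no variables fixed, has a fractional $z$ coordinate. Choose such an $\omega$, and let $j$ be its largest fractional index. Solve (8) with $\Omega'=\{\omega\}$, $y(\omega)=y^k(\omega)$ and $m=m^k(j)$. Append the resulting cut of index $j$ in all scenarios.

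The convergence proof does not use the sequential convexification theorem of Balas [1979] or any description of facets. The next observation replaces them.

**Lemma 3.** *Let $x\in X$, $m\le k$ and $w\in P^m(x,\omega)$. Suppose that $w$ has $z_j\in\{0,1\}$ whenever $j$ is the index of a cut appended in iterations $m,\dots,k-1$. Then $w\in P^k(x,\omega)$.*

**Proof.** Suppose that $w\in P^t(x,\omega)$, where $m\le t<k$. A cut appended in iteration $t$ is built on some $W^s$ with $s\le t$, and $w\in P^s(x,\omega)$. By (6) and (7), $w$ satisfies this cut. Hence $w\in P^{t+1}(x,\omega)$, and the lemma follows by induction. ∎

The next proof uses Farkas' lemma in the following form (Schrijver [1986, §7.3]): if $M\xi\ge0$ implies $a^\top\xi\ge0$, then $a^\top$ is a nonnegative combination of the rows of $M$. This is the only outside result used in the proofs of this paper.

**Lemma 4.** *Under B1–B4, the problem (8) solved by the safeguard has positive optimal value. Consequently, the safeguard's cuts satisfy (R).*

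**Proof.** Write $y=y^k(\omega)$ and $\rho=\rho^m(x^k,\omega)$, and suppose that the value is not positive. Apart from the norm bounds, the constraints of (8) are homogeneous. By scaling, these homogeneous constraints imply $\pi^\top y-\beta_\omega\ge0$.

Apply Farkas' lemma. Let $y^0,y^1\ge0$ be the weights on the two vector inequalities in (5), and let $\theta_0,\theta_1\ge0$ be the weights on the two inequalities in the last line of (8). Comparing the coefficients of $\pi$, $\beta_\omega$, $\lambda_h$, $\mu_0$ and $\mu_1$ gives

$$y=y^0+y^1,\qquad \theta_0+\theta_1=1,\qquad W^my^h\ge\theta_h\rho\ \ (h=0,1),\qquad z_j^0=0,\qquad z_j^1\ge\theta_1 .$$

The row $-z_j\ge-1$ gives $z_j^1\le\theta_1$. So $\theta_1$ equals the fractional coordinate $z_j$ of $y$, and both $\theta_h$ are positive. The points $w^h=y^h/\theta_h$ lie in $P^m(x^k,\omega)$, the point $w^h$ has $z_j=h$, and

$$y=\theta_0w^0+\theta_1w^1 .$$

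For $i>j$, the coordinate $z_i$ of $y$ is $0$ or $1$. Since $0\le z_i\le1$ at $w^0$ and $w^1$, both points share this value. They are therefore binary at every index $i\ge j$. By (9) and Lemma 3, both lie in $P^k(x^k,\omega)$. They are distinct, which contradicts the fact that $y$ is a vertex of that set.

The value is thus positive, so $\pi^\top y<\beta_\omega\le\pi_0(x^k,\omega)$ at the optimum. For $k\ge2$, (7) shows that the appended row removes $y$. ∎

**Theorem 5.** *Assume B1–B4, and run the modified D² algorithm with the safeguard and with right hand sides satisfying (7). Then only finitely many cuts are appended, and there is $K<\infty$ such that*

$$f_c^k(x^k,\omega)=f(x^k,\omega)\qquad\text{for all iterations } k>K \text{ and all }\omega\in\Omega.$$

**Proof.** Suppose that infinitely many cuts are appended, and let $j$ be the least index that occurs infinitely often. Then $m^k(j)$ is eventually constant. From then on, the feasible region of (8) for index $j$ depends only on $(x^k,\Omega')$. There are finitely many such pairs, and each region has finitely many vertices.

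Hence two iterations $2\le k<k'$ append cuts of index $j$ with $x^k=x^{k'}$, the same $m$, and the same $(\pi,\lambda,\mu)$. By (7), at $x^k$ both cuts read $\pi^\top y\ge\pi_0(x^k,\omega)$ in every scenario. The later cut therefore removes nothing, contrary to (R).

Choose $K$ so that no cut is appended after iteration $K$, and let $k>K$. The safeguard does not act in iteration $k$, so every $y^k(\omega)$ is feasible in (2). This gives $f_c^k(x^k,\omega)\ge f(x^k,\omega)$. Conversely, Lemma 3 with $m=1$ shows that $P^k(x^k,\omega)$ contains every feasible point of (2), so $f_c^k(x^k,\omega)\le f(x^k,\omega)$. ∎

## 5. Extensions and Conclusions

The proof of Theorem 1 uses only that each term of the disjunction has finitely many rows and a fixed matrix. It therefore applies unchanged when all right hand sides, including the $d_h$, are arbitrary functions of $(x,\omega)$. Multipliers remain a good way to compute shared cuts, but they are not needed to prove that cuts can be shared.

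Theorem 5 is a corrected form of Theorem 8 of Sen and Higle. It holds for any sequence of first stage vertices, however the master problem chooses them, and so covers binary first stage decisions in $X\subseteq[0,1]^{n_1}$. It does not cover runs that visit non-vertex points infinitely often, which their Lemma 7 allows.

**Bibliographic Notes.** The statements of Theorem 1 and Proposition 2, the problem (8) and the indices $m^k(j)$ are due to Sen and Higle. The polyhedral fact behind Theorem 1 is classical, as is the move used to prove it. Our contribution there is the short self-contained argument.

The choice of the largest fractional index and the counting of cuts index by index follow Balas, Ceria and Cornuéjols [1993], who build on Jeroslow [1980]. The passage from $y$ to $w^0,w^1$ in Lemma 4 is an instance of the compatibility of cuts with faces, studied in general by Cornuéjols and Patil [2026]. As we recall, later implementations of D² (see Ntaimo and Sen [2005]) average over a subset of the scenarios in (8), and we do not claim that idea as new. We have not seen the example of §4.2 elsewhere.

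## References

Balas, E. [1979], "Disjunctive programming," *Annals of Discrete Mathematics*, **5**, pp. 3-51.

Balas, E., S. Ceria and G. Cornuéjols [1993], "A lift-and-project cutting plane algorithm for mixed 0-1 programs," *Mathematical Programming*, **58**, pp. 295-324.

Bertsimas, D. and J.N. Tsitsiklis [1997], *Introduction to Linear Optimization*, Athena Scientific.

Blair, C. and R. Jeroslow [1978], "A converse for disjunctive constraints," *Journal of Optimization Theory and Applications*, **25**, pp. 195-206.

Cornuéjols, G. and V. Patil [2026], "A hereditary property of cutting plane procedures," arXiv:2609.02038.

Forsgren, A. and M.H. Wright [2014], "An elementary proof of linear programming optimality conditions without using Farkas' lemma," arXiv:1407.1240.

Jeroslow, R. [1980], "A cutting plane game for facial disjunctive programs," *SIAM Journal on Control and Optimization*, **18**, pp. 264-281.

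Martin, R.K. [1999], *Large Scale Linear and Integer Optimization*, Kluwer Academic Publishers.

Ntaimo, L. and S. Sen [2005], "The million-variable 'march' for stochastic combinatorial optimization," *Journal of Global Optimization*, **32**, pp. 385-400.

Romeijnders, W., Y. Zhang and S. Sen [2025], "Stochastic mixed-integer programming: a survey," preprint, Optimization Online.

Schrijver, A. [1986], *Theory of Linear and Integer Programming*, Wiley.

Sen, S. and J.L. Higle [2000], "The C³ theorem and a D² algorithm for large scale stochastic integer programming: set convexification," manuscript, University of Arizona, October 2000.

Sen, S. and J.L. Higle [2005], "The C³ theorem and a D² algorithm for large scale stochastic mixed-integer programming: set convexification," *Mathematical Programming*, **104**, pp. 1-20.

Williams, H.P. [1986], "Fourier's method of linear programming and its dual," *American Mathematical Monthly*, **93**, pp. 681-695.
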